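# Exact Conditions for Global Convergence of a Modified Multiplicative Update on a Class of Problems Related to NMF

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiplicative updates for nonnegative matrix factorization (NMF) are often run with a positive lower bound on the variables. Takahashi and Seki studied this modified update for objective functions with two terms, each a power of a weighted sum of powers of the entries of a matrix product. They gave sufficient conditions for a subsequence to converge to a stationary point. In this paper, we allow any number of terms, assuming that the increasing terms have positive weights on all observed entries. We first show that every sequence of solutions either converges to a stationary point or tends to infinity. We next prove that, outside one explicit family of exponents, three properties are equivalent: the whole sequence converges for all data and all initial solutions, the problem has an optimal solution for all data, and the exponents satisfy two explicit conditions. The excluded family contains no two-term objective and no objective whose outer exponents are all positive. Within that family the two conditions are necessary but not always sufficient.**

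## I. Introduction

In nonnegative matrix factorization (NMF) [1], [2], a nonnegative $m\times n$ matrix $\boldsymbol X$ is approximated by the product of a nonnegative $m\times r$ matrix $\boldsymbol W$ and a nonnegative $r\times n$ matrix $\boldsymbol H$. The best-known algorithms are the multiplicative updates of Lee and Seung [3], which Yang and Oja [4] extended to a large family of error functions $D$. Since these updates can be undefined when some variables vanish, it is common to truncate them from below at a constant $\epsilon>0$ [5]. The problem to be solved is then

$$
\begin{array}{ll}\text{minimize}&D(\boldsymbol W,\boldsymbol H)\\ \text{subject to}&W_{ik}\ge\epsilon,\ \ H_{kj}\ge\epsilon\ \ \text{for all } i,j,k.\end{array}\tag{1}
$$

Takahashi and Hibi [6] proved global convergence of such modified updates in the sense of Zangwill [7]: limit points exist, and all of them are stationary. Katayama et al. [8] studied boundedness of the solutions, and Takahashi et al. [9] gave a sufficient condition for global convergence of a general update rule. The work closest to ours is that of Takahashi and Seki [10], who considered

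$$
D(\boldsymbol W,\boldsymbol H)=\sum_{t=1}^{2}a_t\Big(\sum_{ij}b_{tij}(\boldsymbol{WH})_{ij}^{c_t}\Big)^{d_t}\tag{2}
$$

with nonzero $a_t,c_t,d_t$ and nonnegative $b_{tij}$. They proved global convergence in the above sense under the conditions

$$a_1c_1d_1>0>a_2c_2d_2,\qquad b_{1ij}>0\ \text{ for all } i,j,\tag{3}$$

$$c_1d_1>c_2d_2,\tag{4}$$

$$d_1\ge 1\ge d_2,\tag{5}$$

and left open the case of more than two terms. Condition (5) excludes their versions of the $\gamma$-divergence and the Rényi divergence.

Among other related results, Zhao and Tan [11] treat divergences with several terms after adding an $\ell_1$ penalty that makes the sublevel sets compact. Hood and Schein [12] show that limit points are stationary for a wide class of entrywise losses. Leplat [13] proves convergence of the whole sequence for a joint majorization method with $\beta$-divergences, under assumptions that include compactness.

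There are two usual ways to obtain boundedness of the solutions. One uses compact sublevel sets. The other bounds the new value of $W_{ik}$ by $\max(\epsilon,CW_{ik}^{\nu})$ with $\nu<1$. Both can fail within the class (2). For example, let $m=2$, $n=r=1$ and

$$D=-\Big(\sum_{i}(\boldsymbol{WH})_{i1}\Big)^{-1}+\sum_{i}(\boldsymbol{WH})_{i1}^{-2}.$$

Every sublevel set with a positive level is unbounded, and the new value of $W_{11}$ tends to infinity with $W_{21}$. We shall see that the update nevertheless converges.

The objective of this paper is to determine the exponents for which the modified update converges for all data. Under (3), we solve this problem completely for the class (2), and we obtain convergence of the whole sequence. In particular, (5) can be deleted whenever $c_1>0$. We also solve it for any number of terms, with logarithms and missing entries allowed, except for one family of exponents specified below. In all the solved cases, the update converges for all data exactly when (1) has an optimal solution for all data. Throughout the paper, $\epsilon$ is positive.

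## II. Main Result

For a positive vector $z$ and a probability vector $p$, the power mean of order $c$ is

$$\langle z\rangle_{c,p}=\Big(\sum_ip_iz_i^c\Big)^{1/c}\quad(c\ne0),\qquad \langle z\rangle_{0,p}=\prod_iz_i^{p_i}.$$

Let $\psi_e(x)=x^e/e$ for $e\neq0$ and $\psi_0(x)=\ln x$. We write $\boldsymbol Y=\boldsymbol{WH}$ and consider

$$
D(\boldsymbol W,\boldsymbol H)=\sum_{t\in\mathcal P}\alpha_t\psi_{e_t}(M_t)-\sum_{t\in\mathcal N}\alpha_t\psi_{e_t}(M_t),\qquad M_t=\langle\boldsymbol Y\rangle_{c_t,b_t}.\tag{6}
$$

We divide the constants into two groups. A *type* consists of:

- disjoint nonempty finite sets $\mathcal P$ and $\mathcal N$, which index the increasing and the decreasing terms;
- real exponents $c_t,e_t$, where $e_t=0$ whenever $c_t=0$;
- a subset $\mathcal N_0\subseteq\mathcal N$ of terms that may have zero weights on observed entries.

An *instance* of the type consists of:

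- sizes $m,n,r$, a bound $\epsilon>0$ and coefficients $\alpha_t>0$;
- a set $\Omega$ of observed positions $(i,j)$ that meets every row and every column;
- probability vectors $b_t=(b_{tij})$ that vanish outside $\Omega$ and, for $t\notin\mathcal N_0$, are positive on $\Omega$.

After its weights are normalized, a term of (2) becomes a term of (6) with $e_t=c_td_t$. It is increasing if and only if $a_tc_td_t>0$. Thus (2) under (3), with the $b_{2ij}$ not all zero, is the case where $\mathcal P=\{1\}$, $\mathcal N=\mathcal N_0=\{2\}$ and all entries are observed.

We have $\partial D/\partial Y_{ij}=P_{ij}-N_{ij}$, where

$$
P_{ij}=\sum_{t\in\mathcal P}\alpha_tb_{tij}M_t^{e_t-c_t}Y_{ij}^{c_t-1},\qquad N_{ij}=\sum_{t\in\mathcal N}\alpha_tb_{tij}M_t^{e_t-c_t}Y_{ij}^{c_t-1}.\tag{7}
$$

Fix any numbers $\phi_1>\phi_2$ such that

$$
\phi_1\ge\max_{t\in\mathcal P}\max(1,c_t,e_t),\qquad\phi_2\le\min_{t\in\mathcal N}\min(1,c_t,e_t),\tag{8}
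$$

and put $\eta=1/(\phi_1-\phi_2)$. The modified multiplicative update is

$$
W_{ik}\leftarrow\max\Big(\epsilon,\ W_{ik}\Big[\frac{(\boldsymbol{NH}^{\mathsf T})_{ik}}{(\boldsymbol{PH}^{\mathsf T})_{ik}}\Big]^{\eta}\Big),\tag{9}
$$

$$
H_{kj}\leftarrow\max\Big(\epsilon,\ H_{kj}\Big[\frac{(\boldsymbol W^{\mathsf T}\boldsymbol N)_{kj}}{(\boldsymbol W^{\mathsf T}\boldsymbol P)_{kj}}\Big]^{\eta}\Big),\tag{10}
$$

where (10) is evaluated with the new $\boldsymbol W$. For the objective (2), equality in (8) gives exactly the update of [10].

Let $\mathcal F_\epsilon$ be the feasible region of (1), and let $x^{(l)}=(\boldsymbol W^{(l)},\boldsymbol H^{(l)})$ be the solution after $l$ iterations. A feasible point is stationary if every partial derivative of $D$ is nonnegative there, and is zero when the corresponding variable exceeds $\epsilon$. We denote the set of stationary points by $\mathcal S_\epsilon$.

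*Theorem 1:* For any type, any instance and any $x^{(0)}\in\mathcal F_\epsilon$, exactly one of the following holds.

1. $\|x^{(l)}\|\to\infty$.
2. $\sum_l\|x^{(l+1)}-x^{(l)}\|<\infty$, and $x^{(l)}$ converges to a point $x^*\in\mathcal S_\epsilon$. Moreover, $\|x^{(l)}-x^*\|=O(l^{-\nu})$ for some $\nu>0$ that may depend on the sequence.

Theorem 1 is proved in Section IV by a standard method. The main task is to decide when the first alternative can occur. Define

$$
\sigma_t=\begin{cases}e_t,&c_t\ge0,\\ c_t,&c_t<0,\ t\notin\mathcal N_0,\\ \max(c_t,e_t),&c_t<0,\ t\in\mathcal N_0.\end{cases}\tag{11}
$$

Our two conditions are

$$\max_{t\in\mathcal P}e_t>\max_{t\in\mathcal N}e_t,\tag{12}$$

$$\max_{t\in\mathcal P}\sigma_t>\max_{t\in\mathcal N}\sigma_t\quad\text{if } c_t<0\text{ for some }t\in\mathcal P.\tag{13}$$

Condition (12) compares the terms when all entries of $\boldsymbol Y$ grow together, and (13) compares them when a single entry grows.

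We call a type *exceptional* if $\mathcal P$ contains both terms with $c_t<0$ and terms with $c_t\ge0$, and all of the latter have $e_t<0$. A type with only one increasing term is never exceptional. Neither is a type in which every increasing term is logarithmic ($e_t=0$) or has a positive outer exponent $d_t=e_t/c_t$.

*Theorem 2:* For a type that is not exceptional, the following statements are equivalent.

- (i) Conditions (12) and (13) hold.
- (ii) For every instance and every $x^{(0)}\in\mathcal F_\epsilon$, the sequence generated by (9) and (10) converges to a stationary point, as in the second alternative of Theorem 1.
- (iii) For every instance and every $x^{(0)}\in\mathcal F_\epsilon$, the sequence has a convergent subsequence.
- (iv) For every instance, problem (1) has a global optimal solution.

For an exceptional type, the implications (ii) ⇒ (iii) ⇒ (iv) ⇒ (i) remain true. Also, (ii) holds if (12) and (13) are satisfied with $\mathcal P$ replaced by $\{t\in\mathcal P:c_t<0\}$. However, there is an exceptional type that satisfies (i) but not (iv).

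Theorem 2 is proved in Section V. The counterexamples used there have no missing entries, so the theorem gives a complete answer for the class of [10].

*Corollary 1:* Fix nonzero $c_1,d_1,c_2,d_2$. The modified update converges to a stationary point for every objective (2) satisfying (3) with the $b_{2ij}$ not all zero, for all sizes, all $\epsilon>0$ and all feasible initial solutions, if and only if (4) holds and

$$c_1>0\qquad\text{or}\qquad\big(\,c_2d_2<c_1<0\ \text{ and }\ c_2\notin[c_1,0)\,\big).\tag{14}$$

Corollary 1 contains Theorem 2 of [10]. Indeed, if (4) and (5) hold and $c_1<0$, then $c_2d_2<c_1d_1\le c_1$. If in addition $c_2<0$, then $c_2\le c_2d_2<c_1$.

Table I applies Theorem 2 to several error functions. The rows containing $\mu$ are the versions in [10, Table I], where logarithms are replaced by powers with a fixed $\mu\in(0,1)$. The $\gamma$ and Rényi rows violate (5) and are therefore outside the scope of [10]. Our conclusion for these rows needs $\mu>0$, because (12) fails at $\mu=0$.

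TABLE I. EXPONENTS OF SOME ERROR FUNCTIONS

| Error function | $(c_t,e_t)$, $t\in\mathcal P$ | $(c_t,e_t)$, $t\in\mathcal N$ | (12) and (13) |
|---|---|---|---|
| Euclidean distance | $(2,2)$ | $(1,1)$ | hold |
| I-divergence | $(1,1)$ | $(0,0)$ | hold |
| Itakura-Saito divergence | $(0,0)$ | $(-1,-1)$ | hold |
| $\beta$-divergence | $(1+\beta,1+\beta)$ | $(\beta,\beta)$ | hold |
| Kullback-Leibler divergence | $(1,\mu)$ | $(\mu,\mu)$ | (12) fails |
| $\gamma$-divergence, $\gamma>-1$, $\gamma\ne0$ | $(1+\gamma,(1+\gamma)\mu)$ | $(\gamma,\gamma\mu)$ | hold |
| $\gamma$-divergence, $\gamma<-1$, $\boldsymbol X$ positive | as above | as above | hold |
| $\gamma$-divergence, $\gamma<-1$, zeros allowed | as above | as above | hold iff $\mu>1+1/\gamma$ |
| Rényi divergence, $\rho>0$, $\rho\ne1$ | $(1,\mu)$ | $(1-\rho,(1-\rho)\mu)$ | hold |

## III. Derivation of Multiplicative Update Rule

In this section, we derive the auxiliary function of Yang and Oja [4] in a form that also bounds each $M_t$ separately. We treat the update of $\boldsymbol W$. Here and in the later sections, the statements for $\boldsymbol H$ follow by transposition.

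The mean $\langle z\rangle_{c,p}$ is homogeneous of degree one in $z$, and is nondecreasing in $c$ and in each $z_i$. The function

$$\chi_e(x)=\psi_e(x)-\psi_e(1)=\int_1^xy^{e-1}\,dy$$

is strictly increasing in $x>0$ and nondecreasing in $e$. Furthermore,

$$
\chi_c(\langle z\rangle_{c,p})=\sum_ip_i\chi_c(z_i),\qquad \psi_e(xy)-\psi_e(x)=x^e\chi_e(y).\tag{15}
$$

Fix $(\boldsymbol W,\boldsymbol H)\in\mathcal F_\epsilon$ and put

$$\hat b_{tij}=b_{tij}\Big(\frac{Y_{ij}}{M_t}\Big)^{c_t},\qquad\omega_{ijk}=\frac{W_{ik}H_{kj}}{Y_{ij}},\qquad p_{tik}=\sum_j\hat b_{tij}\,\omega_{ijk}.$$

Then $\hat b_t=(\hat b_{tij})_{ij}$, $\omega_{ij}=(\omega_{ijk})_k$ and $p_t=(p_{tik})_{ik}$ are probability vectors. By (7),

$$
\begin{aligned}
A_{ik}&:=W_{ik}(\boldsymbol{PH}^{\mathsf T})_{ik}=\sum_{t\in\mathcal P}\alpha_tM_t^{e_t}p_{tik}>0,\\
B_{ik}&:=W_{ik}(\boldsymbol{NH}^{\mathsf T})_{ik}=\sum_{t\in\mathcal N}\alpha_tM_t^{e_t}p_{tik}\ge0.
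\end{aligned}\tag{16}
$$

The strict inequality holds because $\Omega$ meets row $i$. In particular, (9) and (10) define continuous maps of $\mathcal F_\epsilon$ into itself.

*Lemma 1:* Let $z=(z_{ik})$ be positive, let $W'_{ik}=z_{ik}W_{ik}$, and let $M'_t$ be the value of $M_t$ at $(\boldsymbol W',\boldsymbol H)$. Then

$$
M_t'\le M_t\langle z\rangle_{\phi_1,p_t}\quad(t\in\mathcal P),\qquad M_t'\ge M_t\langle z\rangle_{\phi_2,p_t}\quad(t\in\mathcal N).\tag{17}
$$

Moreover, with $g_{ik}=A_{ik}\chi_{\phi_1}-B_{ik}\chi_{\phi_2}$,

$$
D(\boldsymbol W',\boldsymbol H)-D(\boldsymbol W,\boldsymbol H)\le\sum_{ik}g_{ik}(z_{ik}).\tag{18}
$$

*Proof:* Let $\boldsymbol Y'=\boldsymbol W'\boldsymbol H$. The ratio $M_t'/M_t$ is the mean of order $c_t$ of the numbers $Y'_{ij}/Y_{ij}$ with weights $\hat b_t$. Each $Y'_{ij}/Y_{ij}$ is the mean of order $1$ of $(z_{ik})_k$ with weights $\omega_{ij}$. If both orders are replaced by the same number $\phi$, the iterated mean equals $\langle z\rangle_{\phi,p_t}$. Hence (17) follows from (8).

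For $t\in\mathcal P$, (8), (15) and (17) give

$$\psi_{e_t}(M'_t)-\psi_{e_t}(M_t)=M_t^{e_t}\chi_{e_t}(M_t'/M_t)\le M_t^{e_t}\sum_{ik}p_{tik}\chi_{\phi_1}(z_{ik}).$$

For $t\in\mathcal N$, the reverse inequality holds with $\phi_2$ in place of $\phi_1$. Summing and using (16), we obtain (18). ∎

We have $g_{ik}(1)=0$ and

$$g_{ik}'(y)=A_{ik}\,y^{\phi_2-1}\big(y^{1/\eta}-B_{ik}/A_{ik}\big).\tag{19}$$

Therefore the minimizer of $g_{ik}$ on $[\epsilon/W_{ik},\infty)$ is

$$z_{ik}=\max\big(\epsilon/W_{ik},\ (B_{ik}/A_{ik})^\eta\big).\tag{20}$$

This is the update (9). By (18), neither (9) nor (10) increases $D$.

## IV. Proof of Theorem 1

We follow the method of Attouch and Bolte [14] and Attouch et al. [15]. The letters $\kappa$ and $C$ denote positive constants whose values may change from line to line.

For $x\in\mathcal F_\epsilon$, let $\Gamma(x)$ be the minimum of $\|\nabla D(x)-\xi\|$ over all $\xi\ge0$ that vanish at the coordinates where $x$ exceeds $\epsilon$. This is the smallest norm of a subgradient of the function that equals $D$ on $\mathcal F_\epsilon$ and $+\infty$ elsewhere. The zero set of $\Gamma$ is $\mathcal S_\epsilon$.

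*Lemma 2:* Let $K\subset\mathcal F_\epsilon$ be compact. There are $\kappa,C>0$ such that every $x\in K$ and its successor $x^+$ under (9) and (10) satisfy

$$D(x)-D(x^+)\ge\kappa\|x^+-x\|^2,\qquad\Gamma(x^+)\le C\|x^+-x\|.\tag{21}$$

*Proof:* Let $z_{ik}$ be given by (20). By continuity, the points $x$, $(\boldsymbol W^+,\boldsymbol H)$ and $x^+$ range over a compact set. The numbers $A_{ik},W_{ik},z_{ik}$ range over a compact subset of $(0,\infty)$, and $B_{ik}$ is bounded.

We have $z_{ik}^{1/\eta}\ge B_{ik}/A_{ik}$, with equality if $z_{ik}>1$. By (19), for $y$ strictly between $1$ and $z_{ik}$, the derivative $g'_{ik}(y)$ has the sign of $y-z_{ik}$, and

$$|g_{ik}'(y)|\ge A_{ik}y^{\phi_2-1}\big|y^{1/\eta}-z_{ik}^{1/\eta}\big|\ge\kappa|y-z_{ik}|.$$

Integration gives $g_{ik}(z_{ik})\le-\kappa(W^+_{ik}-W_{ik})^2$. Together with (18) and the same estimate for $\boldsymbol H$, this proves the first inequality.

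The number $\xi_{ik}=g'_{ik}(z_{ik})/W_{ik}$ is nonnegative, and is zero if $W_{ik}^+>\epsilon$. Since $\partial D/\partial W_{ik}$ equals $g_{ik}'(1)/W_{ik}$ at $x$,

$$
\Big|\frac{\partial D}{\partial W_{ik}}(x^+)-\xi_{ik}\Big|\le\|\nabla D(x^+)-\nabla D(x)\|+\frac{|g'_{ik}(1)-g'_{ik}(z_{ik})|}{W_{ik}}\le C\|x^+-x\|.
$$

The same argument applies to $\boldsymbol H$, with $(\boldsymbol W^+,\boldsymbol H)$ in place of $x$. ∎

Suppose that the first alternative of Theorem 1 fails. Then a subsequence converges to some $x^*\in\mathcal F_\epsilon$. Put

$$\Delta_l=D(x^{(l)})-D(x^*),\qquad s_l=\|x^{(l+1)}-x^{(l)}\|.$$

The sequence $\Delta_l$ is nonincreasing and tends to zero. By (21), $s_l\to0$ along the subsequence, so $x^*$ is a fixed point of the update. Applying (21) at $x^*$ gives $x^*\in\mathcal S_\epsilon$.

We now use the Łojasiewicz inequality of Bolte et al. [16, Theorem 3.1]. It applies to a subanalytic function $f$ that has a closed domain and is continuous on it. Near any critical point $x^*$, there is $\theta\in[0,1)$ such that $|f(x)-f(x^*)|^\theta$ is at most a constant times the smallest norm of a subgradient at $x$.

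Our $D$ is real analytic near the polyhedron $\mathcal F_\epsilon$, so these hypotheses hold. Increasing $\theta$ if necessary, we obtain $\theta\in(1/2,1)$ and $\varrho>0$ such that

$$|D(x)-D(x^*)|^\theta\le C\,\Gamma(x)\quad\text{on }K=\{x\in\mathcal F_\epsilon:\|x-x^*\|\le\varrho\}.\tag{22}$$

If $x^{(l-1)},x^{(l)}\in K$, then (21) and (22) give $\Delta_l^\theta\le Cs_{l-1}$. By (21) and the concavity of $y^{1-\theta}$,

$$s_l^2\le C(\Delta_l-\Delta_{l+1})\le C\Delta_l^\theta\big(\Delta_l^{1-\theta}-\Delta_{l+1}^{1-\theta}\big)\le Cs_{l-1}\big(\Delta_l^{1-\theta}-\Delta_{l+1}^{1-\theta}\big).$$

Hence $2s_l\le s_{l-1}+C(\Delta_l^{1-\theta}-\Delta_{l+1}^{1-\theta})$. If $x^{(l_0)},\dots,x^{(L)}\in K$ and $\Delta_{l_0}\le1$, summation and the bound $s_{l_0}\le C\Delta_{l_0}^{1/2}$ yield

$$\sum_{l=l_0}^Ls_l\le2s_{l_0}+C\Delta_{l_0}^{1-\theta}\le C_0\Delta_{l_0}^{1-\theta},\tag{23}$$

where $C_0$ is independent of $l_0$ and $L$.

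Choose $l_0$ with $\Delta_{l_0}\le 1$ and $\|x^{(l_0)}-x^*\|+C_0\Delta_{l_0}^{1-\theta}<\varrho$. By (23) and induction, all later solutions lie in $K$. Thus the sequence has finite length and converges to $x^*$. Moreover, $\|x^{(l)}-x^*\|\le C_0\Delta_l^{1-\theta}$ for $l\ge l_0$.

For the rate we may assume that every $\Delta_l$ is positive. By (21) and (22), $\Delta_{l+1}^{2\theta}\le C(\Delta_l-\Delta_{l+1})$ for $l\ge l_0$. If $\Delta_{l+1}\ge\Delta_l/2$, then

$$\Delta_{l+1}^{1-2\theta}-\Delta_l^{1-2\theta}\ge(2\theta-1)\Delta_l^{-2\theta}(\Delta_l-\Delta_{l+1})\ge\kappa.$$

Otherwise the left-hand side is at least $2^{2\theta-1}-1$. Therefore $\Delta_l=O(l^{-1/(2\theta-1)})$, and the theorem holds with $\nu=(1-\theta)/(2\theta-1)$. ∎

## V. Proof of Theorem 2

We first prove that the sequence is bounded in three cases (Lemmas 3–5), and then prove the converse statements (Lemmas 6 and 7).

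In this section the sequence is understood to include the intermediate points $(\boldsymbol W^{(l+1)},\boldsymbol H^{(l)})$. We write $f\lesssim g$ if $f\le Cg$ with $C$ independent of the point under consideration, and $f\asymp g$ if $f\lesssim g\lesssim f$.

Let $Y_{\min}$ and $Y_{\max}$ be the smallest and the largest entry of $\boldsymbol Y$ on $\Omega$. On $\mathcal F_\epsilon$,

$$\epsilon^2\le Y_{\min}\le M_t\le Y_{\max},\qquad Y_{ij}\ge\epsilon\max(W_{ik},H_{kj}).$$

Since $\Omega$ meets every row and column, $\|x\|\to\infty$ if and only if $Y_{\max}\to\infty$. Whenever $b_{tij}>0$, the definition of $M_t$ gives

$$M_t\gtrsim Y_{ij}\ \text{ if }c_t>0,\qquad M_t\lesssim Y_{ij}\ \text{ if }c_t<0.\tag{24}$$

Consequently, for $t\notin\mathcal N_0$,

$$M_t\asymp Y_{\max}\ \text{ if }c_t>0,\qquad M_t\asymp Y_{\min}\ \text{ if }c_t<0.\tag{25}$$

If $t\notin\mathcal N_0$ and $c_t=0$, then $M_t\to\infty$ as $Y_{\max}\to\infty$.

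*Lemma 3:* Suppose that (12) and (13) hold and that some $t\in\mathcal P$ has $c_t\ge0$ and $e_t\ge0$. Then every sequence generated by (9) and (10) is bounded.

*Proof:* Let $t_1$ maximize $e_t$ among the $t\in\mathcal P$ with $c_t\ge0$, and let $t_2$ maximize $e_t$ over $\mathcal P$. Then $\max_{t\in\mathcal P}\sigma_t=e_{t_1}\ge0$.

We claim that for each $s\in\mathcal N$ with $e_s\ge0$ there is $t\in\mathcal P$ with $e_t>e_s$ and $M_s\lesssim M_t$.

If $e_s<e_{t_1}$, then $e_{t_1}>0$ and hence $c_{t_1}>0$. By (25) we can take $t=t_1$.

Otherwise, (12) gives $e_{t_2}>e_s\ge e_{t_1}$, so $c_{t_2}<0$. Then (13) applies and gives $\sigma_s<e_{t_1}\le e_s$. By (11), this forces $c_s<0$ and $s\notin\mathcal N_0$. Hence $M_s\asymp Y_{\min}$, and we can take $t=t_2$.

By the claim, for every $\delta>0$ there is $C_\delta$ with $\psi_{e_s}(M_s)\le\delta\psi_{e_t}(M_t)+C_\delta$. The terms $s\in\mathcal N$ with $e_s<0$ contribute positive amounts to $D$, and every increasing term is bounded below on $\mathcal F_\epsilon$. It follows that

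$$D\ge\tfrac12\alpha_{t_1}\psi_{e_{t_1}}(M_{t_1})-C.$$

The right-hand side tends to infinity with $\|x\|$. Since $D$ does not increase along the sequence, the sequence is bounded. ∎

In the next case the sublevel sets may be unbounded. We show that a growth bound of the kind used in [8], [10] holds along each sequence.

*Lemma 4:* Suppose that $\mathcal P'=\{t\in\mathcal P:c_t<0\}$ is nonempty, that $e_t<0$ for all $t\in\mathcal P\setminus\mathcal P'$, and that (12) and (13) hold with $\mathcal P'$ in place of $\mathcal P$. Then every sequence generated by (9) and (10) is bounded.

*Proof:* Put

$$E=\max_{t\in\mathcal P'}e_t,\qquad\sigma=\max_{t\in\mathcal P'}c_t<0,\qquad\delta=\sigma-\max_{s\in\mathcal N}\sigma_s>0.$$

We first show that $Y_{\min}$ is bounded along the sequence. Since $\sigma_s<0$ for all $s\in\mathcal N$, every term of (6) with $e_t\ge0$ has $c_t<0$ and $t\notin\mathcal N_0$. Such a term satisfies $M_t\asymp Y_{\min}$. Every term with $e_t<0$ is $O(Y_{\min}^{e_t})$.

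If $E\ge0$, these facts and $E>\max_{s\in\mathcal N}e_s$ imply that $D\to\infty$ as $Y_{\min}\to\infty$. Hence $Y_{\min}$ is bounded.

If $E<0$, then all $e_t$ are negative, so $D\to0$ as $Y_{\min}\to\infty$. Furthermore, for large $Y_{\min}$,

$$D\le-\kappa Y_{\min}^{E}+C\sum_{s\in\mathcal N}Y_{\min}^{e_s}<0.$$

If $Y_{\min}$ were unbounded, $D$ would take a negative value and later come arbitrarily close to zero. This contradicts monotonicity.

It follows from (25) that, along the sequence, $M_t\asymp1$ whenever $c_t<0$ and $t\notin\mathcal N_0$. Hence $P_{ij}\gtrsim Y_{ij}^{\sigma-1}$ on $\Omega$. For $s\in\mathcal N$ and $b_{sij}>0$, we have $M_s^{e_s-c_s}Y_{ij}^{c_s}\lesssim Y_{ij}^{\sigma_s}$ in each of the following cases.

1. If $c_s\ge0$, then $e_s=\sigma_s<0$, so $c_s>0>e_s$. The bound follows from $M_s\gtrsim Y_{ij}$.
2. If $c_s<0$ and $s\notin\mathcal N_0$, it follows from $M_s\asymp1$.
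3. If $c_s<0$ and $s\in\mathcal N_0$, it follows from $1\lesssim M_s\lesssim Y_{ij}$.

Therefore $N_{ij}/P_{ij}\lesssim Y_{ij}^{-\delta}\lesssim W_{ik}^{-\delta}$ on $\Omega$, and so $B_{ik}/A_{ik}\lesssim W_{ik}^{-\delta}$. Thus

$$W_{ik}^{(l+1)}\le\max\big(\epsilon,\ C(W_{ik}^{(l)})^{1-\eta\delta}\big).$$

An entry larger than $C^{1/(\eta\delta)}$ cannot increase, and no entry is multiplied by more than $\max(1,C\epsilon^{-\eta\delta})$. Hence $\boldsymbol W^{(l)}$ is bounded. The same holds for $\boldsymbol H^{(l)}$. ∎

The third case contains the example of Section I. Here we show that a divergent sequence would have a second Lyapunov function, and that this leads to a contradiction.

*Lemma 5:* Suppose that (12) holds and that $c_t>0>e_t$ for all $t\in\mathcal P$. Then every sequence generated by (9) and (10) is bounded.

*Proof:* By (12) all $e_t$ are negative, and so is $\phi_2$. Write $D=G-F$, where

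$$D_t=\frac{\alpha_tM_t^{e_t}}{|e_t|}>0,\qquad F=\sum_{t\in\mathcal P}D_t,\qquad G=\sum_{t\in\mathcal N}D_t.$$

Let $E_1=\min_{t\in\mathcal P}|e_t|$ and $E_2=\min_{t\in\mathcal N}|e_t|$. By (12) we can fix $\lambda$ with $1<\lambda<E_2/E_1$. Put

$$A=\sum_{ik}A_{ik}=\sum_{t\in\mathcal P}|e_t|D_t,\qquad B=\sum_{ik}B_{ik}=\sum_{t\in\mathcal N}|e_t|D_t.$$

Suppose that the sequence is unbounded. By Theorem 1, $\|x^{(l)}\|\to\infty$. The intermediate points also tend to infinity, because (10) is continuous on the closed set $\mathcal F_\epsilon$. By (25), $F\to0$ and $A/F\to E_1$. Since $D$ is nonincreasing and $D\ge-F$, we have $D\ge0$ at every point of the sequence. Hence, from some point on,

$$G\ge F,\qquad\lambda A\le E_2F,\qquad B\ge E_2G\ge A.\tag{26}$$

We claim that, at any point where (26) holds, neither (9) nor (10) increases $G/F^\lambda$. The claim gives $F\le G\le CF^\lambda$ along the sequence. This contradicts $F\to0$ and proves the lemma.

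To prove the claim for (9), let $\pi_t=|e_t|D_t/A$ for $t\in\mathcal P$ and $\pi_t=|e_t|D_t/B$ for $t\in\mathcal N$. These numbers sum to one over each of the two sets. By (16), the probability vectors $p=(A_{ik}/A)$ and $q=(B_{ik}/B)$ satisfy

$$p=\sum_{t\in\mathcal P}\pi_tp_t,\qquad q=\sum_{t\in\mathcal N}\pi_tp_t.\tag{27}$$

Let $z$ be given by (20), and put $u=\langle z\rangle_{\phi_1,p}$ and $v=\langle z\rangle_{\phi_2,q}$. We first show that

$$u\le v,\qquad v\ge1.\tag{28}$$

Define

$$\zeta_{ik}=(A/B)^\eta z_{ik}=\max\big((A/B)^\eta\epsilon/W_{ik},\ (q_{ik}/p_{ik})^\eta\big).$$

Since $A\le B$, the first argument of the maximum is at most $1$. Thus $\zeta_{ik}$ lies in the closed interval with endpoints $1$ and $(q_{ik}/p_{ik})^\eta$. As in (19), the function $p_{ik}\chi_{\phi_1}-q_{ik}\chi_{\phi_2}$ vanishes at $1$ and decreases as its argument moves from $1$ toward $(q_{ik}/p_{ik})^\eta$. It is therefore nonpositive at $\zeta_{ik}$. Summing over $i,k$ and using (15), we get

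$$\chi_{\phi_1}(\langle\zeta\rangle_{\phi_1,p})\le\chi_{\phi_2}(\langle\zeta\rangle_{\phi_2,q})\le\chi_{\phi_1}(\langle\zeta\rangle_{\phi_2,q}).$$

Hence $\langle\zeta\rangle_{\phi_1,p}\le\langle\zeta\rangle_{\phi_2,q}$, and $u\le v$ by homogeneity.

Next, $z_{ik}\ge(q_{ik}/p_{ik})^\eta$, and the numbers $\eta\phi_1$ and $-\eta\phi_2$ are positive with sum one. By the inequality of arithmetic and geometric means,

$$v^{\phi_2}=\sum_{ik}q_{ik}z_{ik}^{\phi_2}\le\sum_{ik}q_{ik}^{\eta\phi_1}p_{ik}^{-\eta\phi_2}\le1.$$

Since $\phi_2<0$, this proves (28).

Let $F'$ and $G'$ be the values after the update. For $t\in\mathcal P$, put $u_t=\langle z\rangle_{\phi_1,p_t}$. By (27), $u$ is the mean of order $\phi_1$ of the $u_t$ with weights $\pi_t$. By (17) and the concavity of the logarithm,

$$
\ln\frac{F'}F\ge\ln\sum_{t\in\mathcal P}\frac{D_t}Fu_t^{e_t}\ge-\frac AF\sum_{t\in\mathcal P}\pi_t\ln u_t\ge-\frac AF\ln u\ge-\frac{E_2}{\lambda}\ln v.\tag{29}
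$$

The last step uses (26) and (28).

For $t\in\mathcal N$, put $v_t=\langle z\rangle_{\phi_2,p_t}$. By (15) and (27), $\sum_{t\in\mathcal N}\pi_t\chi_{\phi_2}(v_t/v)=0$. Since $\phi_2\le e_t<0$, every $y>0$ satisfies

$$y^{e_t}=1-|e_t|\chi_{e_t}(y)\le1-|e_t|\chi_{\phi_2}(y).$$

Using (17) and $v\ge1$, we obtain

$$
G'\le\sum_{t\in\mathcal N}D_tv_t^{e_t}\le v^{-E_2}\sum_{t\in\mathcal N}D_t\Big(\frac{v_t}v\Big)^{e_t}\le v^{-E_2}\Big(G-B\sum_{t\in\mathcal N}\pi_t\chi_{\phi_2}\Big(\frac{v_t}v\Big)\Big)=v^{-E_2}G.\tag{30}
$$

By (29) and (30), $G'/G\le v^{-E_2}\le(F'/F)^\lambda$. This proves the claim for (9), and the claim for (10) follows by transposition. ∎

We now turn to the converse. The next proof contains a special case of the Sard theorem for definable functions [17].

*Lemma 6:* For every type, (iii) implies (iv).

*Proof:* The function $D$ and the set $\mathcal S_\epsilon$ are definable in the real exponential field, which is o-minimal [18]. In an o-minimal structure on the real field, every definable set is a finite union of connected $C^1$ manifolds [19, Ch. 7].

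Apply this to each subset of $\mathcal S_\epsilon$ on which the set of coordinates equal to $\epsilon$ is fixed. On each resulting manifold these coordinates are constant, and the partial derivatives of $D$ with respect to the other coordinates vanish. Thus $D$ is constant on the manifold, and $D(\mathcal S_\epsilon)$ is a finite set.

By (iii) and Theorem 1, for every $x\in\mathcal F_\epsilon$ there is $x^*\in\mathcal S_\epsilon$ with $D(x^*)\le D(x)$. Hence the least element of $D(\mathcal S_\epsilon)$ is the minimum of $D$ on $\mathcal F_\epsilon$. ∎

*Lemma 7:* For every type, (iv) implies (i).

*Proof:* We construct instances without an optimal solution. In all of them $\epsilon=1$ and every entry is observed.

Suppose that (12) fails, so that some $s\in\mathcal N$ has $e_s\ge e_t$ for all $t\in\mathcal P$. Take $m=n=r=1$, $\alpha_s=|\mathcal P|+1$, and $\alpha_t=1$ for $t\ne s$. Then $D$ is a function of $y=Y_{11}\in[1,\infty)$, and

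$$yD'(y)\le|\mathcal P|\,y^{e_s}-\alpha_sy^{e_s}<0.$$

Thus $D$ has no minimizer.

Suppose next that (13) fails. Then some $t_0\in\mathcal P$ has $c:=c_{t_0}<0$, and some $s\in\mathcal N$ has $\sigma_s\ge\sigma_t$ for all $t\in\mathcal P$. Take $m=2$ and $n=r=1$, so that $D$ is a function of $y=(Y_{11},Y_{21})$, which ranges over $[1,\infty)^2$. For a parameter $R\ge2$, choose the data as follows.

- Let $\alpha_{t_0}=R$ and $b_{t_0}=(1/R,\,1-1/R)$.
- Let $b_s=(1,0)$ if $c_s<0$ and $\sigma_s>c_s$. In this case $s\in\mathcal N_0$ and $\sigma_s=e_s$. Otherwise let $b_s=(1/2,1/2)$. The coefficient $\alpha_s$ is chosen below.
- For every other $t$, let $\alpha_t=1$ and $b_t=(1/2,1/2)$.

Consider the strip $1\le y_2\le2$. There, $M_t\asymp y_1$ if $c_t>0$ or $b_t=(1,0)$, and $M_t\asymp1$ if $c_t<0$ and $b_{t2}\ge1/2$. If $c_t=0$, then $M_t^{e_t-c_t}=1$. The implied constants depend only on the exponents. Hence, for $t\in\mathcal P\cup\{s\}$, the contribution of term $t$ to $y_1\,\partial D/\partial y_1$ has absolute value

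$$\alpha_tb_{t1}M_t^{e_t-c_t}y_1^{c_t}\asymp\alpha_tb_{t1}y_1^{\sigma_t}.$$

We have $\alpha_tb_{t1}\le1$ for $t\in\mathcal P$, and all contributions from $\mathcal N$ are negative. We can therefore fix $\alpha_s$, independently of $R$, so large that $\partial D/\partial y_1<0$ on the whole strip. Any minimizer must then satisfy $y_2>2$.

Put $e=e_{t_0}$, $M^{(R)}=M_{t_0}$ and $Q_R=\chi_e(M^{(R)})\ge0$. Up to an additive constant, $D=RQ_R+\widetilde D$, where $\widetilde D$ is independent of $R$. If $2Q_2+\widetilde D$ is unbounded below, the instance with $R=2$ has no optimal solution. Assume therefore that it is bounded below.

With $k=2^{-1/c}$ we have $M^{(2)}\le k\min(y_1,y_2)\le kM^{(R)}$. By (15), $Q_2\le\chi_e(k)+k^eQ_R$. Hence $\widetilde D\ge-C(1+Q_R)$ with $C$ independent of $R$. Comparing a minimizer $y$ with the point $(1,1)$, we obtain

$$(R-C)\,Q_R(y)\le C+\widetilde D(1,1).$$

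On the other hand, $y_2>2$ implies $(M^{(R)})^c\le(1+2^c)/2<1$. So $Q_R(y)$ is at least a positive constant independent of $R$. For large $R$ these two bounds are incompatible, and there is no minimizer. ∎

We can now complete the proof of Theorem 2. The implication (ii) ⇒ (iii) is trivial, and Lemmas 6 and 7 give (iii) ⇒ (iv) ⇒ (i) for every type.

If the type is not exceptional, one of the following holds.

1. Some $t\in\mathcal P$ has $c_t\ge0$ and $e_t\ge0$.
2. Every $t\in\mathcal P$ has $c_t<0$.
3. Every $t\in\mathcal P$ has $c_t>0>e_t$.

Under (i), the sequence is bounded by Lemma 3, 4 or 5, respectively. Theorem 1 then gives (ii). The sufficient condition for exceptional types follows in the same way from Lemma 4.

It remains to find an exceptional type that satisfies (i) but not (iv). Let $m=n=2$, $r=1$, $\epsilon=1$, $Y_{ij}=w_ih_j$ and

$$D=-\Big(\sum_{ij}Y_{ij}\Big)^{-2}-\Big(\sum_{ij}Y_{ij}^{-4}+216\,Y_{22}^{-4}\Big)+27\sum_{ij}Y_{ij}^{-3}.$$

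The pairs $(c_t,e_t)$ are $(1,-2)$ and $(-4,-4)$ for $\mathcal P$, and $(-3,-3)$ for $\mathcal N$. This type is exceptional and satisfies (12) and (13).

Suppose that a minimizer exists. On $\mathcal F_1$ we have $D\ge-\frac1{16}-4-216\,Y_{22}^{-4}$, while $D=-\frac1{16}-4-108$ when all variables equal $1$. Hence the minimizer has $Y_{22}^{-4}\ge1/2$, and so $w_2,h_2\le2$. By symmetry we may assume $w_1\le h_1$. Then $Y_{11}\ge w_1^2$ and $w_1\le Y_{12}\le2w_1$, which gives

$$w_1\frac{\partial D}{\partial w_1}\le2Y_{11}^{-2}+4\big(Y_{11}^{-4}+Y_{12}^{-4}\big)-81\,Y_{12}^{-3}\le10\,w_1^{-4}-\frac{81}8\,w_1^{-3}<0.$$

Increasing $w_1$ slightly would decrease $D$, which is a contradiction. ∎

## VI. Conclusion

For the two-term problems of Takahashi and Seki, under their sign and positivity assumptions, we have determined exactly the exponents for which the modified multiplicative update converges for all data. For these exponents the whole sequence converges to a stationary point. For all other exponents some instance has no optimal solution. The same characterization holds for the objective functions (6) with any number of terms, provided that the type is not exceptional. For exceptional types we have obtained a necessary condition and a sufficient condition that do not coincide, and the exact condition remains a future problem.
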